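# A Primal-dual Interior Point Method Requiring O(log n · log(1/ε)) Linear Systems for Nonnegative Stieltjes Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** QP-free primal-dual interior point methods overwrite their multiplier estimate with the newly computed multiplier, however short the primal step is. We ask what is gained by repeating this update before the primal point is moved. An answer is given for quadratic programs in $n$ nonnegative variables whose Hessian is positive definite with nonpositive off-diagonal entries. For each $T\ge1$, we propose a feasible descent algorithm that solves $T$ systems of linear equations per iteration. It reduces the objective error to $\varepsilon$ times the initial duality gap in $O(n^{1/T}\log(1/\varepsilon))$ iterations. With $T$ of order $\log n$, it solves $O(\log n\,\log(1/\varepsilon))$ systems in total. The best earlier bound known to us grows like $n^{1/3}$, and we show that no polygonal path in a fixed two-sided neighbourhood of the central path can improve that exponent. The systems may be solved inexactly. When the Hessian is also diagonally dominant, this gives a randomized algorithm with nearly linear work and polylogarithmic depth.

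**AMS subject classifications:** 65K05, 90C20, 90C51

**Key words:** primal-dual, multiplier update, Stieltjes matrix, iteration complexity, active set.

## 1. Introduction

We study the quadratic program

$$
\text{(P)}\qquad \begin{array}{ll}\min & f_0(x)=\frac12x^{\rm T}Hx+c^{\rm T}x\\ \text{s.t.} & f_i(x)=-x_i\le0,\quad i\in I=\{1,\dots,n\},\end{array}
$$

where $H$ is a *Stieltjes matrix*, that is, a symmetric positive definite matrix with nonpositive off-diagonal entries. Finite difference obstacle problems and regularized flow diffusion problems on graphs have this form. We write $g(x)=Hx+c$.

Panier, Tits and Herskovits [13] proposed a feasible method in which systems of linear equations (SLEs) replace the subproblems of sequential quadratic programming. Tits and Zhou [15] adapted it to linear and convex quadratic programs. Li, Lv and Jian [11] gave a version for general constraints that uses a working set (Algorithm LLJ for short). For (P), with the exact Hessian and all constraints in the working set, the first SLE of Algorithm LLJ is

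$$
\begin{pmatrix}H&-E\\-Z&-X\end{pmatrix}\begin{pmatrix}d\\ \lambda\end{pmatrix}=\begin{pmatrix}-g(x)\\0\end{pmatrix}.\tag{1.1}
$$

Here $E$ is the identity, $X={\rm diag}(x)$, $Z={\rm diag}(z)$, and $z>0$ estimates the KKT multiplier.

These algorithms treat $x$ and $z$ differently. The point $x$ moves only as far as a search permits. The estimate $z$ is overwritten by the computed multiplier, through a rule such as

$$
z_i\leftarrow\min\{\max\{z_{\min},\lambda_i\},z_{\max}\},\quad i\in I;\tag{1.2}
$$

see [11, Step 7 and Remark 2.3]. This rule does not involve the primal step length, so it makes sense even when that length is zero. *What is gained by applying it several times before $x$ is moved?*

We measure the gain by the number of SLEs needed to solve (P). The method of Chandrasekaran [2] finds the exact solution with at most $n$ systems. Path-following methods for convex quadratic programming need $O(\sqrt n)$ systems to reduce the duality gap by a constant factor [12]. Recently, Vladu [17] lowered this to $O(n^{1/3})$ predictor-corrector iterations for Stieltjes matrices. To our knowledge, this is the best dependence on $n$ among bounds that depend only logarithmically on the data and the accuracy.

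Other fast methods use more of the structure of $H$. Multigrid methods [9] rely on a hierarchy of grids. The nearly linear time algorithm of Chen, Peng and Wang [3] for flow diffusion relies on graph sparsification, and it is noted in [17] that the extent to which it parallelizes is unclear. For a matrix with $N$ nonzero entries, the parallel algorithm of [17] has depth $\tilde O(n^{1/3})$ and work $\tilde O(n^{1/3}N)$.

In this paper the multiplier update is repeated at a fixed primal point, and the resulting estimates are averaged. We prove the following for (P).

- With $T$ systems of the form (1.1) per iteration, the step length $\frac12(9n)^{-1/T}$ is always feasible. The objective error is at most $\varepsilon$ times the initial gap after $\lceil4(9n)^{1/T}\ln(1/\varepsilon)\rceil$ iterations. The starting point must satisfy $x>0$ and $g(x)>0$, and one SLE provides such a point.
- Two systems per iteration thus give the exponent $1/2$, and three give $1/3$. The choice $T=\lceil\ln(9n)\rceil$ gives $O(\log n\,\log(1/\varepsilon))$ systems in total.
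- A working set identifies the active set within an explicit number of iterations, without strict complementarity.
- On some problems (P), a polygonal path in a fixed two-sided neighbourhood of the central path needs $\Omega(n^{1/3})$ segments to gain a constant factor.
- If $H$ is also diagonally dominant and has condition number $\kappa$, a randomized implementation has expected work $N\,{\rm polylog}(n\kappa/\varepsilon)$ and expected depth ${\rm polylog}(n\kappa/\varepsilon)$.

The analysis uses two known ideas. First, at fixed $x$ the update is an iteratively reweighted least squares step, and its monotonicity follows from the usual alternating minimization argument (see, e.g., [7]). Second, we average the iterates of a multiplicative update and bound the result by logarithmic convexity and a telescoping product. Cohen, Cousins, Lee and Yang [4] used this device to compute John ellipsoids. What we add is the observation that the sign pattern of $H$ makes it applicable to the step length of a primal-dual method, where it takes the place of centering.

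Section 2 states the algorithm and its basic properties. The iteration bounds are proved in Section 3. Section 4 examines the limit of the repeated update and gives the lower bound for path following. Inexact solves are treated in Section 5, and Section 6 lists what remains open.

## 2. The algorithm

Inequalities and absolute values of vectors are understood componentwise. We write $\mathbf 1=(1,\dots,1)^{\rm T}$ and $\|y\|_A^2=y^{\rm T}Ay$. The solution of (P) is $x^*$, and its multiplier is $\lambda^*=g(x^*)$. The smallest and largest eigenvalues of $H$ are $a$ and $b$, and $\kappa=b/a$. All arithmetic is over the reals. Except in Example 4.1, we make the following assumption.

**(A1)** $H$ is symmetric and positive definite, and $H_{il}\le0$ for $i\ne l$.

Let $\Omega=\{x:\ x>0,\ g(x)>0\}$. For $x\in\Omega$ and $z>0$, define

$$
W(x,z)=H+X^{-1}Z,\qquad p(x,z)=W(x,z)^{-1}g(x),\qquad \rho_i(x,z)=\frac{p_i(x,z)}{x_i}.
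$$

The solution of (1.1) is then $d=-p(x,z)$, $\lambda=\lambda(x,z)$, where

$$
\lambda_i(x,z)=z_i\,\rho_i(x,z),\qquad Hp(x,z)+\lambda(x,z)=g(x).\tag{2.1}
$$

The point $x+sd$ is strictly feasible exactly when $s\rho_i<1$ for all $i$.

**Remark 2.1.** Every Stieltjes matrix $W$ has a nonnegative inverse. Indeed, suppose that $Wy\ge0$, and split $y=y_+-y_-$ into its positive and negative parts. Then $0\le y_-^{\rm T}Wy\le-y_-^{\rm T}Wy_-$, so $y_-=0$. It also follows that $W_{ii}y_i\ge(Wy)_i$. Since $W(x,z)$ is a Stieltjes matrix, the vectors $p$, $\rho$ and $\lambda$ above are positive.

**Remark 2.2.** A point of $\Omega$ costs one SLE. If $c=0$, then $x^*=0$. Otherwise, put

$$
\gamma=\|c\|_\infty,\qquad x^0=2\gamma H^{-1}\mathbf 1.\tag{2.2}
$$

Then $g(x^0)=2\gamma\mathbf 1+c$, and Remark 2.1 gives

$$
x^0\ge\frac{2\gamma}{b}\mathbf 1,\qquad \gamma\mathbf 1\le g(x^0)\le3\gamma\mathbf 1,\qquad (x^0)^{\rm T}g(x^0)\le\frac{6n\gamma^2}{a}.\tag{2.3}
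$$

**Algorithm 2.1.** *(Primal-dual Method with Repeated Multiplier Updates)*

*Parameters:* an integer $T\ge1$ and $t=\frac12(9n)^{-1/T}$.

*Data:* $x^0\in\Omega$, $\lambda^0=g(x^0)$ and $\Gamma_0=(x^0)^{\rm T}\lambda^0$. Set $k=0$.

**Step 1.** *Apply the lower cutoff.* Set $\mu_k=t\Gamma_k/(2n)$ and
$$z_i^{k,1}=\max\{\lambda_i^k,\ \mu_k/x_i^k\},\quad i\in I.$$

**Step 2.** *Repeat the multiplier update.* For $j=1,\dots,T-1$, solve (1.1) at $(x^k,z^{k,j})$ and set $z^{k,j+1}=\lambda(x^k,z^{k,j})$.

**Step 3.** *Compute the search direction.* Form the average
$$\bar z^k=\frac{z^{k,1}+\dots+z^{k,T-1}+2z^{k,T}}{T+1}.$$
Solve (1.1) at $(x^k,\bar z^k)$, and denote the solution by $(d^k,\lambda^{k+1})$.

**Step 4.** *Update.* Choose any $t_k\in[t,1]$ such that $x^{k+1}=x^k+t_kd^k>0$. Set $\Gamma_{k+1}=(1-t/2)\Gamma_k$, increase $k$ by one, and return to Step 1.

**Remark 2.3.** Each iteration solves $T$ systems, whose condensed matrices $W$ differ only on the diagonal. In contrast with (1.2), the lower cutoff is scaled by $x^k$ and is applied once per iteration, and no upper cutoff is needed. Theorem 3.1 shows that $t_k=t$ is always admissible.

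The analysis uses the two functions

$$
\Delta(x,\lambda)=x^{\rm T}\lambda+\tfrac12\|g(x)-\lambda\|_{H^{-1}}^2,\qquad \Psi(x,z)=\tfrac12\big(g(x)^{\rm T}p(x,z)+x^{\rm T}z\big).
$$

Direct minimization shows that

$$
\Delta(x,\lambda)=f_0(x)-\min_{y\in R^n}\{f_0(y)-\lambda^{\rm T}y\}.\tag{2.4}
$$

So $\Delta$ is the duality gap, and $f_0(x)-f_0(x^*)\le\Delta(x,\lambda)$ for every $\lambda\ge0$.

**Lemma 2.1.** *Suppose that (A1) holds, $x\in\Omega$ and $z>0$. Let $p,\rho,\lambda$ be evaluated at $(x,z)$. Then*

(i) $2\Psi(x,z)=p^{\rm T}Hp+\sum_{i\in I}x_iz_i(1+\rho_i^2)$;

(ii) $\Psi(x,z)=\Delta(x,\lambda)+\frac12\sum_{i\in I}x_i(\lambda_i-z_i)^2/z_i\le\Delta(x,z)$;

(iii) $\Psi(x,\lambda)\le\Psi(x,z)$ *and* $f_0(x)-f_0(x^*)\le\Psi(x,z)$;

(iv) $\Psi(x,\cdot)$ *is convex, and* $\Psi(x,z')\le\Psi(x,z)+\frac12x^{\rm T}(z'-z)$ *whenever* $z'\ge z$.

*Proof.* (i) This follows from $g(x)^{\rm T}p=p^{\rm T}W(x,z)p$.

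(ii) Consider

$$
F(u,z)=\Delta(x,u)+\frac12\sum_{i\in I}\frac{x_i(u_i-z_i)^2}{z_i}=\frac12\|g(x)-u\|_{H^{-1}}^2+\frac12\sum_{i\in I}x_i\Big(\frac{u_i^2}{z_i}+z_i\Big).
$$

This function is convex in $u$. By (2.1), its gradient in $u$ vanishes at $u=\lambda$. By (2.1) and (i), $F(\lambda,z)=\Psi(x,z)$. Hence
$$\Psi(x,z)=\min_uF(u,z)\le F(z,z)=\Delta(x,z).$$

(iii) Since $\lambda>0$, part (ii) can be applied at both $\lambda$ and $z$. This gives $\Psi(x,\lambda)\le\Delta(x,\lambda)\le\Psi(x,z)$. The second claim now follows from (2.4).

(iv) The function $F$ is jointly convex for $z>0$, so its minimum over $u$ is convex in $z$. If $z'\ge z$, then $W(x,z')-W(x,z)$ is positive semidefinite. Therefore $g(x)^{\rm T}p(x,z')\le g(x)^{\rm T}p(x,z)$, which gives the last claim. □

The next lemma says that every component of $\rho(x,\cdot)$ is logarithmically convex. It is close in spirit to Kingman's convexity theorem for nonnegative matrices [10].

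**Lemma 2.2.** *Suppose that (A1) holds and $x\in\Omega$. Let $z^1,\dots,z^T>0$, and let $\bar z=\sum_j\theta_jz^j$ with $\theta_j>0$ and $\sum_j\theta_j=1$. Then*

$$
\rho_i(x,\bar z)\le\prod_{j=1}^T\rho_i(x,z^j)^{\theta_j},\quad i\in I.
$$

*Proof.* Put $g=g(x)$, $p^j=p(x,z^j)>0$ and $\hat p_i=\prod_j(p_i^j)^{\theta_j}$. Dividing row $i$ of $W(x,z^j)p^j=g$ by $p_i^j$, we obtain

$$
H_{ii}+\frac{z_i^j}{x_i}=\frac{g_i}{p_i^j}+\sum_{l\ne i}|H_{il}|\frac{p_l^j}{p_i^j}.
$$

Every term on the right is nonnegative. Average over $j$ with the weights $\theta_j$, and apply the arithmetic-geometric mean inequality to each of these terms. The result is

$$
H_{ii}+\frac{\bar z_i}{x_i}\ge\frac{g_i}{\hat p_i}+\sum_{l\ne i}|H_{il}|\frac{\hat p_l}{\hat p_i},\quad i\in I.
$$

In other words, $W(x,\bar z)\hat p\ge g$. Since $W(x,\bar z)^{-1}$ is nonnegative, $\hat p\ge p(x,\bar z)$. Division by $x_i$ completes the proof. □

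We can now show that Steps 2 and 3 make a long step feasible without increasing $\Psi$.

**Lemma 2.3.** *Suppose that (A1) holds, $x\in\Omega$ and $z^1>0$. Let $z^{j+1}=\lambda(x,z^j)$ and $\bar z=(z^1+\dots+z^{T-1}+2z^T)/(T+1)$. Then*

$$
\Psi(x,\bar z)\le\Psi(x,z^1),\qquad \rho_i(x,\bar z)^{T+1}\le\frac{2\Psi(x,z^1)}{x_iz_i^1},\quad i\in I.
$$

*Proof.* By Lemma 2.1(iii), $\Psi(x,z^j)\le\Psi(x,z^1)$ for all $j$. The first inequality follows by convexity.

By (2.1), $\rho_i(x,z^j)=z_i^{j+1}/z_i^j$. Hence Lemma 2.2 gives

$$
\rho_i(x,\bar z)^{T+1}\le\rho_i(x,z^T)^2\prod_{j=1}^{T-1}\rho_i(x,z^j)=\frac{x_iz_i^T\rho_i(x,z^T)^2}{x_iz_i^1}.\tag{2.5}
$$

By Lemma 2.1(i), the numerator is at most $2\Psi(x,z^T)$, which is at most $2\Psi(x,z^1)$. □

It remains to estimate the progress made by a feasible step.

**Lemma 2.4.** *Suppose that (A1) holds, $x\in\Omega$ and $z>0$. Let $p,\lambda$ be evaluated at $(x,z)$. If $s\in(0,1]$ and $y=x-sp>0$, then $y\in\Omega$, $f_0(y)<f_0(x)$, and*

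$$
\Delta(y,\lambda)\le\frac{\Psi(x,z)}{1+s}.
$$

*Proof.* By (2.1), $g(y)=(1-s)g(x)+s\lambda>0$, so $y\in\Omega$. Since $p^{\rm T}Hp\le g(x)^{\rm T}p$, we have
$$f_0(y)\le f_0(x)-\tfrac s2\,g(x)^{\rm T}p<f_0(x).$$
Next, $g(y)-\lambda=(1-s)Hp$, and therefore

$$
2\Delta(y,\lambda)=(1-s)^2p^{\rm T}Hp+\sum_{i\in I}2x_iz_i\rho_i(1-s\rho_i).
$$

We compare this term by term with Lemma 2.1(i). The claim follows from $(1-s)^2(1+s)\le1$ and

$$
1+\rho_i^2-2(1+s)\rho_i(1-s\rho_i)=\big(1-(1+s)\rho_i\big)^2+s^2\rho_i^2\ge0.\qquad\square
$$

## 3. Global convergence and iteration bounds

The lemmas above yield the main result.

**Theorem 3.1.** *Suppose that (A1) holds. Then Algorithm 2.1 is well defined. For all $k$, we have $x^k\in\Omega$, $x^k+td^k\ge x^k/2$, $f_0(x^{k+1})<f_0(x^k)$, and*

$$
f_0(x^k)-f_0(x^*)\le\Gamma_k=\Big(1-\frac1{4(9n)^{1/T}}\Big)^k\Gamma_0.\tag{3.1}
$$

*Proof.* We prove by induction that

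$$
x^k\in\Omega,\qquad\lambda^k>0,\qquad\Psi(x^k,\lambda^k)\le\Gamma_k.\tag{3.2}
$$

By Lemma 2.1(iii), this implies (3.1). For $k=0$, Lemma 2.1(ii) gives $\Psi(x^0,\lambda^0)\le\Delta(x^0,\lambda^0)=\Gamma_0$.

Assume (3.2). Step 1 raises each product $x_i^k\lambda_i^k$ by at most $\mu_k$. From Lemma 2.1(iv) and $t\le\frac12$, we get

$$
\Psi(x^k,z^{k,1})\le\Gamma_k+\frac{n\mu_k}2=\Big(1+\frac t4\Big)\Gamma_k\le\frac98\Gamma_k.\tag{3.3}
$$

Moreover, $x_i^kz_i^{k,1}\ge\mu_k$ and $9n=(2t)^{-T}$. Hence Lemma 2.3 gives

$$
\rho_i(x^k,\bar z^k)^{T+1}\le\frac{9\Gamma_k}{4\mu_k}=\frac{9n}{2t}=(2t)^{-(T+1)},\quad i\in I.\tag{3.4}
$$

Thus $t\rho_i(x^k,\bar z^k)\le\frac12$. It follows that $x^k+td^k\ge x^k/2$, so Step 4 can be carried out.

Let $t_k$ be any admissible step length. By Lemma 2.4, $x^{k+1}\in\Omega$ and the objective decreases. By Remark 2.1, $\lambda^{k+1}>0$. Finally, Lemmas 2.1(ii), 2.4 and 2.3, together with (3.3), give

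$$
\Psi(x^{k+1},\lambda^{k+1})\le\Delta(x^{k+1},\lambda^{k+1})\le\frac{\Psi(x^k,\bar z^k)}{1+t_k}\le\frac{1+t/4}{1+t}\,\Gamma_k\le\Big(1-\frac t2\Big)\Gamma_k.
$$

The last inequality holds because $t\le\frac12$. This proves (3.2) for $k+1$. □

**Corollary 3.1.** *Suppose that (A1) holds and $\varepsilon\in(0,1)$. Algorithm 2.1 reaches $f_0(x^k)-f_0(x^*)\le\varepsilon\Gamma_0$ within $\lceil4(9n)^{1/T}\ln(1/\varepsilon)\rceil$ iterations. For $T=\lceil\ln(9n)\rceil$, the number of SLEs solved up to that point is at most*

$$
\lceil\ln(9n)\rceil\cdot\lceil11\ln(1/\varepsilon)\rceil.
$$

*Proof.* The first statement follows from (3.1). For the stated $T$, we have $4(9n)^{1/T}\le4e<11$. □

**Remark 3.1.** These bounds do not depend on $H$ or $c$. The data enter only when an absolute error $\varepsilon'$ is required. By (2.3), the starting point (2.2) then leads to the factor $\ln\big(6n\|c\|_\infty^2/(a\varepsilon')\big)$ in place of $\ln(1/\varepsilon)$.

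We next consider the active set $I(x^*)=\{i:x_i^*=0\}$. As in [8, 11], we estimate it by a working set of threshold type:

$$
I_k=\{i\in I:\ f_i(x^k)+\varphi_k\ge0\},\qquad\varphi_k=\sqrt{2\Gamma_k/a_0}.
$$

Here $a_0\in(0,a]$ is any known lower bound, for example $a_0=1/\|H^{-1}\mathbf 1\|_\infty$.

**Theorem 3.2.** *Suppose that (A1) holds. Then the iterates of Algorithm 2.1 decrease componentwise to $x^*$, and $I(x^*)\subseteq I_k$ for every $k$. If $x^*\ne0$ and $\delta$ is its smallest positive component, then $I_k=I(x^*)$ whenever*

$$
k>4(9n)^{1/T}\ln\frac{2\Gamma_0}{a_0\delta^2}.
$$

*Proof.* The iterates decrease because $d^k<0$. Strong convexity and (3.1) give $\|x^k-x^*\|\le\varphi_k$. Hence $x^k\to x^*$, $x^k\ge x^*$, and $I(x^*)\subseteq I_k$. For the stated values of $k$ we have $\varphi_k<\delta$. Then $x_i^k\ge x_i^*>\varphi_k$ for all $i\notin I(x^*)$. □

**Remark 3.2.** At the cost of one more SLE per iteration, one can compute the point $y$ with $y_i=0$ for $i\in I_k$ and $g_i(y)=0$ for $i\notin I_k$. The algorithm is stopped if $y\ge0$ and $g(y)\ge0$. It then terminates at the exact solution no later than the first iteration with $I_k=I(x^*)$, whether or not strict complementarity holds.

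## 4. The repeated update and the central path

Step 2 replaces centering, but it does not lead towards the central path. If it is continued indefinitely, it solves (P) without any change in $x$.

**Theorem 4.1.** *Suppose that (A1) holds, $x\in\Omega$, $z^1>0$ and $z^{j+1}=\lambda(x,z^j)$ for $j\ge1$. Then $z^j\to\lambda^*$ and $x-p(x,z^j)\to x^*$.*

*Proof.* Put $y^j=x-p(x,z^j)$. By (2.1),

$$
z^{j+1}=g(y^j),\qquad z_i^{j+1}=z_i^j\big(1-y_i^j/x_i\big).\tag{4.1}
$$

The sequence $\{z^j\}$ is positive, and it is bounded because $x^{\rm T}z^j\le2\Psi(x,z^1)$. Lemma 2.1(ii) gives

$$
\frac12\sum_{i\in I}\frac{x_i(z_i^{j+1}-z_i^j)^2}{z_i^j}\le\Psi(x,z^j)-\Psi(x,z^{j+1}),
$$

so $z^{j+1}-z^j\to0$.

By (4.1), every accumulation point of $\{z^j\}$ has the form $z=g(y)$ with $y_iz_i=0$ for all $i$. There are finitely many such points, since all principal submatrices of $H$ are nonsingular. A bounded sequence with vanishing increments and finitely many accumulation points converges. Thus $(y^j,z^j)\to(y,z)$ with $z\ge0$.

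If $y_i<0$ for some $i$, then $z_i^{j+1}/z_i^j$ tends to a limit greater than one, which contradicts boundedness. So $y\ge0$, and $(y,z)$ is the KKT pair of (P). □

Without the sign conditions on $H$ and $g(x)$, the rule (1.2) can cycle at a fixed primal point. We adapt a cycling example for the primal-dual active set method from [6].

**Example 4.1.** Let $x=\sigma^3\mathbf 1$, $z_{\min}=\sigma^4$ and $z_{\max}=\sigma^2$, where $\sigma>0$ is small. Take the positive definite matrix $H$ below, and choose $c$ to give the stated gradient:

$$
H=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad g(x)=\begin{pmatrix}-2\\-1\\3\end{pmatrix}.
$$

Suppose that $z_i=z_{\max}$ for $i\in J$ and $z_i=z_{\min}$ otherwise. With $p=-d$, the system (1.1) becomes

$$
Hp+\lambda=g(x),\qquad p_i=\sigma\lambda_i\ \ (i\in J),\qquad\lambda_i=\sigma p_i\ \ (i\notin J).
$$

It is nonsingular at $\sigma=0$, where it has the following solutions.

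| $J$ | $p$ | $\lambda$ |
|---|---|---|
| $\{2\}$ | $(1/3,\ 0,\ 2/3)$ | $(0,\ 2/3,\ 0)$ |
| $\{1,2,3\}$ | $(0,\ 0,\ 0)$ | $(-2,\ -1,\ 3)$ |
| $\{3\}$ | $(-13/11,\ 6/11,\ 0)$ | $(0,\ 0,\ -2/11)$ |

For small $\sigma>0$, we have $\lambda_i>z_{\max}$ if the tabulated value of $p_i+\lambda_i$ is positive, and $\lambda_i<0$ if it is negative. Hence (1.2) runs through the three rows cyclically.

We now show that a method which stays close to the central path cannot match Corollary 3.1. For $\beta\ge1$, put $\nu(x)=x^{\rm T}g(x)/n$ and

$$
\mathcal N(\beta)=\{x\in\Omega:\ \nu(x)/\beta\le x_ig_i(x)\le\beta\nu(x),\ i\in I\}.
$$

We count line segments in this neighbourhood, in the manner of [1]. A bound of order $n^{1/3}$ for long-step methods in linear programming is due to Todd and Ye [16].

**Theorem 4.2.** *Let $r\ge1$ be an integer and $n=r^3+r$. There is a problem (P) satisfying (A1) with the following property for every $\beta\ge1$. Let a polygonal path in $\mathcal N(\beta)$ start at a point with gap $\Gamma_0=x^{\rm T}g(x)=8\beta n$, such as the corresponding central point. If it ends with objective error at most $\Gamma_0/(32\beta)$, then it has at least $r/(23\beta)$ segments.*

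*Proof.* Write $x=(u,w)$ with $u\in R^{r^3}$ and $w\in R^r$, and let $\bar u$ be the mean of the components of $u$. With $\alpha_j=1+j/r$, define

$$
f_0(u,w)=\sum_{l=1}^{r^3}u_l^2+r^2\sum_{j=1}^r\Big(\frac12w_j^2-w_j\bar u+\alpha_jw_j\Big).
$$

The off-diagonal entries of the Hessian are $0$ or $-1/r$. The quadratic part of $f_0$ equals

$$
\|u\|^2-\frac{r^3}2\bar u^2+\frac{r^2}2\sum_{j=1}^r(w_j-\bar u)^2.
$$

Since $\|u\|^2\ge r^3\bar u^2$, this form is positive definite, so (A1) holds. It also follows that $x^*=0$ and that $f_0\ge r^3\bar u^2/2$ on the feasible set. At the end of the path we have $f_0\le n/4\le r^3/2$, and hence $\bar u\le1$.

On $\mathcal N(\beta)$, we have $\nu/\beta\le u_l\,\partial f_0/\partial u_l\le2u_l^2$ for every $l$. Therefore

$$
\nu\le2\beta\bar u^2.\tag{4.2}
$$

At the start $\nu=8\beta$, so $\bar u\ge2$. The values of $\bar u$ along the path thus cover $[1,2]$.

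Take one segment and keep the part of it on which $\bar u\in[1,2]$. Let $\ell$ be the length of the range of $\bar u$ on this part. It suffices to prove $\ell\le23\beta/r$, so we may assume $\ell\ge4/r$.

Choose $j$ such that $\alpha_j$ is within $1/r$ of the centre of that range. Put
$$q=w_j-\bar u+\alpha_j=r^{-2}\,\partial f_0/\partial w_j.$$
Both $w_j$ and $q$ are affine and positive on the segment. At the endpoint with the larger value of $\bar u$, we have $w_j>\bar u-\alpha_j\ge\ell/4$. At the other endpoint, $q>\alpha_j-\bar u\ge\ell/4$. So $w_j\ge\ell/8$ and $q\ge\ell/8$ at the midpoint. There, the definition of $\mathcal N(\beta)$ and (4.2) give

$$
\frac{r^2\ell^2}{64}\le w_j\frac{\partial f_0}{\partial w_j}\le\beta\nu\le8\beta^2.
$$

Hence $\ell\le\sqrt{512}\,\beta/r<23\beta/r$. □

For fixed $\beta$, Corollary 3.1 shows that Algorithm 2.1 attains the same accuracy from the same starting point with $O(\log n)$ systems.

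## 5. Inexact solution of the linear systems

Fast linear solvers return only approximate solutions. We therefore consider the following variant of Algorithm 2.1.

**Algorithm 5.1.** Let $\eta=t/(4(T+4))$. In Steps 2 and 3, replace each $p(x^k,z)$ by any vector $\tilde p$ satisfying

$$
|W(x^k,z)\tilde p-g(x^k)|\le\eta\,g(x^k).\tag{5.1}
$$

Use $-\tilde p$ as the direction and $\tilde\lambda_i=z_i\tilde p_i/x_i^k$ as the multiplier. In Step 4, take $t_k=t$ and $\Gamma_{k+1}=(1-t/4)\Gamma_k$.

**Theorem 5.1.** *Suppose that (A1) holds. Then Algorithm 5.1 is well defined, and for all $k$,*

$$
f_0(x^k)-f_0(x^*)\le\Big(1-\frac t4\Big)^k\Gamma_0,\qquad\frac{x^k}4\le x^{k+1}\le x^k,\qquad g(x^{k+1})\ge\frac{g(x^k)}4.
$$

*Moreover, every estimate $z$ used in iteration $k$ satisfies $x_i^kz_i\le3\Gamma_k$ for all $i$.*

*Proof.* We again prove (3.2) by induction. Fix $k$, and write $x=x^k$, $g=g(x)$, $z^j=z^{k,j}$ and $\bar z=\bar z^k$. Put $\omega=1/(1-\eta)$. Bernoulli's inequality gives

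$$
\omega^{T+4}\le\frac1{1-t/4}\le\frac87.\tag{5.2}
$$

Consider one system, with matrix $W$ and exact solution $p,\lambda$. Since $W^{-1}$ is nonnegative, (5.1) implies

$$
|\tilde p-p|\le\eta p,\qquad|\tilde\lambda-\lambda|\le\eta\lambda,\qquad\|\tilde p-p\|_W^2\le\eta^2g^{\rm T}p.\tag{5.3}
$$

In particular, $\tilde p$ and $\tilde\lambda$ are positive. For every $y\in\Omega$, the matrix $W(y,\tilde\lambda)-(1-\eta)W(y,\lambda)$ is positive semidefinite, and $y^{\rm T}\tilde\lambda\le\omega y^{\rm T}\lambda$. Hence

$$
\Psi(y,\tilde\lambda)\le\omega\Psi(y,\lambda).\tag{5.4}
$$

The estimate (3.3) is unchanged. By (5.4) and Lemma 2.1(iii)–(iv), each $z\in\{z^1,\dots,z^T,\bar z\}$ satisfies

$$
\Psi(x,z)\le\omega^{T-1}(1+t/4)\Gamma_k.\tag{5.5}
$$

Together with (5.2), this gives $x_iz_i\le2\Psi(x,z)\le3\Gamma_k$. The rest of the proof has two steps.

*Step A. Feasibility.* By (5.3), $\rho_i(x,z^j)\le\omega z_i^{j+1}/z_i^j$ for $j<T$. Using this and (5.5) in the derivation of (2.5) and (3.4), we obtain

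$$
\rho_i(x,\bar z)^{T+1}\le\omega^{2(T-1)}(2t)^{-(T+1)}.
$$

From now on, $p,\lambda,\tilde p,\tilde\lambda$ refer to the system of Step 3. The last inequality gives $t\tilde p\le\omega^3x/2\le3x/4$, so $x/4\le x^{k+1}\le x$. Also, $H\tilde p\le W\tilde p\le\omega g$. Hence $g(x^{k+1})=g-tH\tilde p\ge g/4$, and $x^{k+1}\in\Omega$.

*Step B. Decrease of the gap.* By (5.3) and $\|p\|_H^2\le g^{\rm T}p$,

$$
\begin{aligned}
f_0(x-t\tilde p)-f_0(x-tp)&=t\,g^{\rm T}(p-\tilde p)+\frac{t^2}2\big(\|\tilde p\|_H^2-\|p\|_H^2\big)\\
&\le\Big(t+\frac32t^2\Big)\eta\,g^{\rm T}p\le2\eta\Psi(x,\bar z).
\end{aligned}
$$

By (2.4), the difference $\Delta(y,\lambda)-f_0(y)$ does not depend on $y$. Step A also shows that $x-tp>0$. Lemma 2.4 therefore gives

$$
\Delta(x^{k+1},\lambda)\le\Big(\frac1{1+t}+2\eta\Big)\Psi(x,\bar z)\le\frac{\omega^3}{1+t}\Psi(x,\bar z).
$$

Combining this with (5.4), Lemma 2.1(ii), (5.5) and (5.2), we obtain

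$$
\Psi(x^{k+1},\tilde\lambda)\le\omega^{T+3}\,\frac{1+t/4}{1+t}\,\Gamma_k\le\frac{1-t/2}{1-t/4}\,\Gamma_k\le\Big(1-\frac t4\Big)\Gamma_k.
$$

This completes the induction. □

We now use the parallel solver of Peng and Spielman [14]. Let $W$ be a diagonally dominant Stieltjes matrix of order $n$, with $N$ nonzero entries and condition number at most $K$. Given $g$ and $\xi\in(0,\frac12)$, their algorithm returns, with probability at least $\frac12$, a vector $\tilde p$ such that

$$
\|\tilde p-W^{-1}g\|_W\le\xi\|W^{-1}g\|_W.\tag{5.6}
$$

Its work is $N\,{\rm polylog}(nK)\log(1/\xi)$, and its depth is ${\rm polylog}(nK)\log(1/\xi)$.

**Corollary 5.1.** *Suppose that (A1) holds and that $H$ is diagonally dominant with $N$ nonzero entries. Let $\varepsilon\in(0,\frac12)$. A randomized algorithm finds a feasible point $x$ with*
$$f_0(x)-f_0(x^*)\le\varepsilon\|c\|_\infty^2/b$$
*in expected work $N\,{\rm polylog}(n\kappa/\varepsilon)$ and expected depth ${\rm polylog}(n\kappa/\varepsilon)$.*

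*Proof.* We may assume that $\gamma=\|c\|_\infty>0$. Note that (5.6) implies

$$
\|W\tilde p-g\|\le\xi\sqrt K\,\|g\|.\tag{5.7}
$$

First solve the system in (2.2) with residual at most $\gamma/2$ in each component. By (5.7), the accuracy $\xi=1/(4\sqrt{n\kappa})$ is enough. The resulting point lies in $\Omega$ and satisfies (2.3) up to absolute constant factors. It also satisfies $\|x^0\|=O(\gamma\sqrt n/a)$.

Run Algorithm 5.1 with $T=\lceil\ln(9n)\rceil$. By Theorem 5.1, $O(\log(n\kappa/\varepsilon))$ iterations suffice. The same theorem shows that, in iteration $k$,

$$
\frac{z_i}{x_i^k}\le\frac{3\Gamma_0}{(x_i^k)^2}=O(16^kn\kappa b),\qquad g(x^k)\ge\frac{\gamma}{2\cdot4^k}\mathbf 1,\qquad\|g(x^k)\|=O(\gamma\kappa\sqrt n).
$$

Thus each $W(x^k,z)$ is a diagonally dominant Stieltjes matrix with $N$ nonzero entries and $\log K=O(\log(n\kappa/\varepsilon))$. By (5.7), an accuracy with $\log(1/\xi)=O(\log(n\kappa/\varepsilon))$ guarantees (5.1).

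The residual conditions can be checked with one matrix-vector product, and a solve is repeated if the check fails. The expected number of attempts per system is at most two. Summing over the $O(T\log(n\kappa/\varepsilon))$ systems proves the claim. □

## 6. Concluding remarks

For quadratic programs with nonnegativity constraints and a Stieltjes Hessian, repeating and averaging the multiplier update makes long primal steps feasible. After $O(\log n)$ updates, the feasible step length is bounded below by an absolute constant. A constant factor in the duality gap therefore costs $O(\log n)$ linear systems. Path following in a fixed two-sided neighbourhood can require $\Omega(n^{1/3})$ steps for the same gain.

The upper bounds concern Algorithms 2.1 and 5.1. We do not claim them for Algorithm LLJ, which updates the multiplier once per iteration and does not average. The proofs use the sign pattern of $H$ and the positivity of $g(x^k)$, and they do not cover two-sided bounds or general constraints. We do not know whether the averaging or the factor $\log n$ can be removed. The algorithms have not been tested numerically.
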